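\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Safe}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Subspace Variable-Metric Method with\\ Optimal Iteration Complexity for Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
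Subspace methods minimize a function of $n$ variables through a sequence of subproblems in $m$ variables. We ask how many subproblems are needed when each of them may be examined completely. Known bounds for general convex functions either grow polynomially with the condition number or the inverse accuracy, or are of order $n^2/m$. We propose a randomized variable-metric method that minimizes any Lipschitz convex function, smooth or not, with $(n/m)^2$ subproblems for every $m\le\sqrt n$, up to factors polylogarithmic in the dimension and the accuracy. At high accuracy this is optimal, because quadratics already need that many. For larger $m$ the method uses $\tilde O(n^{7/4}/m^{3/2})$ subproblems. The result concerns the number of subproblems, and the work done on each of them is not restricted.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
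 \min_{x\in\R^n} f(x)\qquad\text{($f$ convex, not necessarily differentiable)}.
\end{equation}
When $n$ is large, a common strategy is to work at iteration $k$ only with the subproblem
\begin{equation}\label{subproblem}
 \min_{u\in\R^m} g_k(u):=f(x_k+P_ku),\qquad P_k\in\R^{n\times m}.
\end{equation}
As Miyaishi, Nozawa, Poirion and Takeda \cite{MNPT} point out, the design of such a method has two parts: the choice of the subspace, and the treatment of $g_k$. They also observe that the first part has received little attention.

To isolate the first part, we make the second one free. An \emph{$m$-subspace method} is a randomized algorithm that adaptively chooses pairs $(x_k,P_k)$ and receives the whole function $g_k$ in return. Its cost is the number of these \emph{queries}. The model covers subspace gradient, quasi-Newton, Newton and tensor methods, as well as exact subspace minimization. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of the logarithm of the dimension and of the inverse relative accuracy.

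\paragraph{Existing works}
Most subspace methods take one step on $g_k$ using its gradient \cite{Kozak,OPT}, its Hessian \cite{RSN,SSCN,Lcomdir}, or a quasi-Newton matrix \cite{MNPT}. Their guarantees need smoothness, and are polynomial in a condition number or in the inverse accuracy.

Polynomial dependence on these quantities is avoided by cutting-plane methods. They need $\tilde O(n)$ gradients \cite{NY}, and a gradient can be assembled from $\lceil n/m\rceil$ queries. To our knowledge, the resulting $\tilde O(n^2/m)$ is the best previous high-accuracy bound for general convex functions. It extracts only $m$ numbers from each subproblem.

\paragraph{Motivation}
A quadratic can be minimized much faster. Its restriction has about $m^2/2$ coefficients, and $O((n/m)^2)$ restrictions to pairs of coordinate blocks determine it. This is the gain that a subspace quasi-Newton method hopes for when it assembles curvature information from many small problems. A general convex function, however, may have no Hessian, and its curvature at one point need not predict its curvature at another. This leads to the following question: is every convex function as easy for subspace methods as a quadratic?

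\paragraph{Contribution}
We answer this question affirmatively for $m\le\sqrt n$.

(1) We give an $m$-subspace method that minimizes every Lipschitz convex function with
\[
 \tilde O\!\left(\frac{n^2}{m^2}+\frac{n^{7/4}}{m^{3/2}}\right)
\]
queries (Theorem~\ref{thm:upper}). For $m\le\sqrt n$ the first term dominates, and the previous bound improves by a factor $m$.

(2) Together with a known lower bound for quadratics \cite{Dorn}, this shows that the high-accuracy complexity of subspace methods is $\tilde\Theta((n/m)^2)$ for all $m\le\sqrt n$ (Corollary~\ref{cor:tight}). The same lower bound shows that methods which use only the subspace gradient need $\Omega(n^2/m)$ queries.

Two ingredients drive the upper bound. First, a random subspace of dimension $\tilde O(q)$ passes very close to any fixed set of Gaussian measure $e^{-q}$. It therefore exposes even exponentially rare cuts. Second, we construct a center of a convex body that stays usable after cuts, unless a potential function decreases. This lets us draw the subspace before we know which step will be taken.

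\section{Related Work}

\subsection{Subspace Gradient and Newton-based Methods}
Random subspace gradient descent is analyzed in \cite{Kozak}. Accelerated variants \cite{OPT} need $O((n/m)\sqrt{LR^2/\varepsilon})$ iterations for an $L$-smooth convex function with a minimizer at distance $R$. Subspace Newton methods use random \cite{RSN,SSCN} or deterministic \cite{Lcomdir} subspaces. The method of \cite{MNPT} combines random sketches with stored directions and a small BFGS matrix, and its authors leave the nonsmooth case open. Our subspaces also have a random and a deterministic part. Our metric is learned from cuts rather than from secant equations.

\subsection{Cutting-Plane Methods and Lower Bounds}
A convex function can be minimized with $\tilde O(n^2)$ function values \cite{LSV}. Dorn et al.\ \cite{Dorn} proved that $\Omega(n^2)$ exact values are necessary at high accuracy, even for quadratics and randomized algorithms. Our lower bound is a direct consequence of theirs. The new part of this paper is the upper bound.

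\subsection{Gaussian Smoothing and Contraction Steps}
Gaussian smoothing underlies parallel methods for nonsmooth optimization \cite{DBW,BJLLS}. The idea that samples of one Gaussian also serve nearby Gaussians is used in \cite{ReSQue}. These methods have complexity polynomial in $1/\varepsilon$. Our step $Y\mapsto(1-t)Y+tZ$ is a Frank--Wolfe or contracting-point step \cite{DN}, applied to a Gaussian random vector.

\subsection{Tools from Convex Geometry}
Our center is inspired by the use of the Steiner point for chasing nested convex bodies \cite{BKLLS}. Its potential combines the entropic barrier \cite{BE} with the Wills functional \cite{McMullen,Vitale}. Hypercontractivity was applied to random subspaces and arbitrary sets by Klartag and Regev \cite{KR}. We also rely on estimates of Bizeul and Klartag \cite{BK} and of E.~Milman \cite{Milman} for log-concave measures.

\section{Proposed Method}\label{sec:method}

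\begin{table}[t]
\caption{Number of $m$-dimensional subproblems needed to reach accuracy $\varepsilon$. The lower bound is for the high-accuracy range of Theorem~\ref{thm:lower}.}
\centering
\begin{tabular}{llll}
\toprule
Method & Functions & Use of $g_k$ & Subproblems\\
\midrule
Accelerated \cite{OPT} & smooth convex & gradient & $O((n/m)\sqrt{LR^2/\varepsilon})$\\
Cutting planes \cite{NY} & convex & gradient & $\tilde O(n^2/m)$\\
Block interpolation & quadratic & Hessian & $O(n^2/m^2)$\\
Ours, $m\le\sqrt n$ & convex & unrestricted & $\tilde O(n^2/m^2)$\\
Ours, $m>\sqrt n$ & convex & unrestricted & $\tilde O(n^{7/4}/m^{3/2})$\\
\midrule
Lower bound & quadratic & unrestricted & $\Omega(n^2/m^2)$\\
\bottomrule
\end{tabular}
\end{table}

We write $|\cdot|$ for the Euclidean norm and $\Ball(s)$ for the closed ball of radius $s$ about the origin. The letters $\xi,\xi',\zeta$ denote standard Gaussian vectors in $\R^n$, and $\gamma$ is their law. The Gaussian width of a set $K$ is $w(K)=\E\sup_{z\in K}\ip{\xi}{z}$. We assume $n\ge2$, and $C$ denotes absolute constants.

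\begin{asp}\label{asp}
The function $f:\R^n\to\R$ is convex, has a minimizer $x^*\in\Ball(R)$, and is $G$-Lipschitz on $\Ball(4R)$.
\end{asp}

An $L$-smooth convex function with a minimizer in $\Ball(R)$ satisfies this assumption with $G=5LR$. We set $f^*=f(x^*)$.

In the description and analysis of the method we rescale so that $G=R=1$, and we take $0<\varepsilon\le1/2$. The method uses $f$ only on $\Ball(4)$. Replacing $f$ by $x\mapsto\min_{u\in\Ball(4)}(f(u)+|x-u|)$, we may therefore assume that $f$ is $1$-Lipschitz on $\R^n$. At a point $x$ of differentiability, let
\[
 \ell_x(z):=f(x)+\ip{\nabla f(x)}{z-x}\le f(z).
\]

Let $\Lambda=\lceil C_0\log(n/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. We assume $m\ge\Lambda^{10}$; smaller $m$ is handled in the proof of Theorem~\ref{thm:upper}. The parameters are
\begin{equation}\label{param}
\begin{gathered}
 q=\Big\lfloor\frac{m}{2\Lambda^4}\Big\rfloor,\qquad d=q\Lambda^4,\qquad
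 H=\frac{\min\{q,\;n^{1/4}q^{1/2}\}}{\Lambda^{5}},\\
 t=\frac Hn,\qquad \rho=\frac14\sqrt{\frac qn},\qquad r=\frac{\sqrt q}{100\,t}.
\end{gathered}
\end{equation}
In particular $d\le m/2$, $\Lambda^6/3\le q\le n$, $H\ge1$ and $t\le1/2$.

The method is given a target level $\alpha$, which is later found by bisection. It maintains two objects:
\begin{itemize}
\item a convex body $K\subset\Ball(2)$ that contains every $z\in\Ball(2)$ with $f(z)\le\alpha$;
\item a Gaussian vector $Y=y+B\xi$, stored as a mean $y$ and an invertible matrix $B$.
\end{itemize}
Each iteration either decreases a potential of $K$, or contracts the excess of $\E f(Y)$ over $\alpha+4\varepsilon$ by the factor $1-t$.

\subsection{Random Cuts and Construction of $P_k$}\label{sec:cuts}
Given a center $c\in K$, put $x=(1-t)y+tc$ and draw $Q\in\R^{n\times d}$ with independent $N(0,1)$ entries. Split the coordinates into at most $\lceil 2n/m\rceil$ blocks of size at most $\lceil m/2\rceil$. For each block $I$ we make one query at $x$ with the matrix
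\begin{equation}\label{Pk}
 P=\big[\,BQ,\ (e_i)_{i\in I}\,\big].
\end{equation}
It has at most $m$ columns, and can be padded with zero columns.

Let $\mathcal X$ be the set of points $x+BQu$, with $u\in\mathbb{Q}^d\setminus\{0\}$, that lie in the interior of $\Ball(4)$. Each point $x+BQu$ has a density, so almost surely $f$ is differentiable on all of $\mathcal X$. The queries reveal $f$ and all its partial derivatives on $\mathcal X$. We apply all the resulting cuts:
\begin{equation}\label{cut}
 K_+=\{z\in K:\ \ell_{x'}(z)\le\alpha\ \text{ for all }x'\in\mathcal X\}.
\end{equation}

\subsection{Center and Metric Update}\label{sec:center}
After the cuts we want to move $Y$ towards a point $b\in K_+$. The queries give information about this move only if $b$ is close to $c$. The center of gravity is unsuitable, since cuts that remove little volume can move it far. We use a center whose failure can be charged to a potential.

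The iterations are grouped into epochs. Let $A$ be the value of $B$ at the start of the current epoch, and put $\|u\|_A:=|A^{-1}u|/r$. For $a\in\R^n$ define
\begin{equation}\label{V}
 V_K(a):=\min_\mu\Big\{\frac12\|a-\bar\mu\|_A^2-\frac1H\Ent(\mu)\Big\}.
\end{equation}
Here $\mu$ ranges over probability densities on $K$, $\bar\mu$ is the mean, and $\Ent$ is the differential entropy. The minimizer $\mu_a$ is unique and log-concave (Lemma~\ref{lem:V}). We denote its mean by $b_a$. Set
\[
 \Phi(K):=\log\int_{\R^n} e^{-V_K(a)}\,da,\qquad \pi_K(da):=e^{-V_K(a)-\Phi(K)}\,da.
\]
The center $c$ is the mean of $\pi_K$. We write $\mu_a^+$ and $b_a^+$ for the objects attached to $K_+$.

A step is \emph{serious} if $\Phi(K)-\Phi(K_+)\le1/100$, and \emph{null} otherwise. In a serious step we choose a probability measure $\omega\le10\,\pi_K$ on $\R^n$ such that
\begin{equation}\label{omega1}
 \KL(\mu_a^+\,\|\,\mu_a)\le H\quad\text{and}\quad
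 \frac{\max_{K_+}\mu_a^+}{\min_{K_+}\mu_a^+}\le e^n\qquad\text{for $\omega$-almost every }a,
\end{equation}
and
\begin{equation}\label{omega2}
 \|b-c\|_A\le8,\qquad\text{where } b:=\int b_a^+\,\omega(da).
\end{equation}
Lemma~\ref{lem:center} shows that $\omega$ exists. It depends only on known data. We then form
\begin{equation}\label{U}
 \Sigma_a=B^{-1}\Cov(\mu_a^+)B^{-\top},\qquad
 D_a=\min\{\rho\Lambda^{-2}\Sigma_a^{1/2},\,I\},\qquad
 U=\int(I-D_a)\,\omega(da),
\end{equation}
where the minimum is applied to the eigenvalues. Thus $0\preceq U\preceq I$. The update is
\begin{equation}\label{update}
 y_+=(1-t)y+tb,\qquad B_+=B(I-tU).
\end{equation}
It shrinks the Gaussian in the directions in which the body has become thin.

\subsection{Algorithm}
Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[ht]
\caption{Subspace Variable-Metric Method for a Level $\alpha$}\label{alg}
\begin{algorithmic}[1]
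\State $y\gets0$, \ $B\gets I/(4\sqrt n)$, \ $K\gets\Ball(2)$
\For{epoch $=1,\dots,\Lambda$}
 \State $A\gets B$, \ $j\gets0$
 \While{$j<\lfloor1/t\rfloor$}
  \State $c\gets$ mean of $\pi_K$, \ $x\gets(1-t)y+tc$
  \State Draw $Q$, make the queries \eqref{Pk}, and form $K_+$ by \eqref{cut}
  \State \textbf{if} $\vol K_+<\vol\Ball(\varepsilon)$ \textbf{then return} $y$
  \If{$\Phi(K)-\Phi(K_+)\le1/100$}
   \State Choose $\omega\le10\,\pi_K$ satisfying \eqref{omega1} and \eqref{omega2}, and form $U$ by \eqref{U}
   \State $y\gets(1-t)y+tb$, \ $B\gets B(I-tU)$, \ $j\gets j+1$
  \EndIf
  \State $K\gets K_+$
 \EndWhile
\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

We have $c\in K$ by Lemma~\ref{lem:V}, and $b\in K_+$. Moreover $(1-t)^{-\lfloor1/t\rfloor}\le4$. Hence, throughout a run,
\begin{equation}\label{basic}
 x,y\in\Ball(2),\qquad \|B\|\le\frac1{4\sqrt n},\qquad \|B^{-1}A\|\le4,\qquad \|B^{-1}\|\le4^{\Lambda+1}\sqrt n,
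\end{equation}
where matrix norms are operator norms. All proofs are in Appendix~\ref{app}.

\section{Global Convergence Rate}

We first recall three published estimates. A random vector is isotropic if it has mean zero and covariance $I$. A gauge is a finite, nonnegative, positively homogeneous convex function.

\begin{lem}\label{lem:known}
Let $X$ be an isotropic log-concave random vector in $\R^n$.
\begin{enumerate}
\item[(a)] \textup{(\cite[Theorem 1.5 and (10)]{BK})} For every gauge $N$, $\E N(\xi)\le C\log n\cdot\E N(X)$.
\item[(b)] \textup{(\cite[Theorem 1.2 and (1.3)]{Milman})} The convex body $Z_n$ with support function $u\mapsto(\E|\ip uX|^n)^{1/n}$ satisfies $w(Z_n)\le Cn\log^2(1+n)$.
\item[(c)] \textup{(\cite{McMullen,Vitale})} For every convex body $K$, $(2\pi)^{-n/2}\int e^{-\dist(a,K)^2/2}\,da\le e^{w(K)}$.
\end{enumerate}
\end{lem}

\subsection{Upper Bound}
The first lemma is the source of the gain over cutting-plane methods. It holds for arbitrary measurable sets.

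\begin{lem}\label{lem:hit}
Let $p,s\ge1$ be integers and let $S\subset\R^n$ satisfy $\gamma(S)\ge e^{-p}$. Let $Q$ be an $n\times d$ standard Gaussian matrix with $d\ge960ps^3$. With probability at least $1-e^{-p}$, the range of $Q$ contains a point within distance $e^{-s/2}(\sqrt n+3\sqrt p)$ of $S$.
\end{lem}

Fix the state of the algorithm just before $Q$ is drawn, and let $X=x+B\xi$. Define the \emph{safe set}
\begin{equation}\label{safe}
 \Safe:=\big\{z\in\Ball(2):\ \E\max\{\ell_X(z)-\alpha-\varepsilon,\,0\}\le e^{-q}\big\}.
\end{equation}
It is closed and convex, and it does not depend on $Q$. The algorithm does not know $\Safe$, but its cuts remove almost everything outside it.

\begin{lem}\label{lem:cut}
If $\alpha\ge f^*$, then $\P_Q(z\in K_+)\le e^{-3q}$ for every $z\in K\setminus\Safe$.
\end{lem}

The next two lemmas show that serious steps can be carried out and that null steps are few. The first is stated for the norm of a fixed epoch.

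\begin{lem}\label{lem:center}
Let $K_+\subset K$ be convex bodies and put $w_0=w(A^{-1}K)/r$. Then
\[
 0\le\Phi(K)-\Phi(K_+)\le\frac1H\log\frac{\vol K}{\vol K_+}+w_0 .
\]
If $Hw_0\le n/100$ and $\Phi(K)-\Phi(K_+)\le1/100$, then some probability measure $\omega\le10\,\pi_K$ satisfies \eqref{omega1} and \eqref{omega2}.
\end{lem}

\begin{lem}\label{lem:width}
In a serious step, $w(B_+^{-1}K_+)\le w(B^{-1}K)+2tn\Lambda^4/\rho$.
\end{lem}

Finally, serious steps make progress on the function value.

\begin{lem}\label{lem:descent}
Let $\alpha\ge f^*$. With probability at least $1-e^{-q}$ over $Q$, either the step is not serious, or $Y_+=y_++B_+\xi$ satisfies
\[
 \E f(Y_+)\le(1-t)\,\E f(Y)+t(\alpha+4\varepsilon).
\]
Here the expectations are over $\xi$ only.
\end{lem}

Together, these lemmas give the following guarantees.

\begin{proposition}\label{prop:level}
Algorithm~\ref{alg} is well defined and stops after at most $n\Lambda^3/H$ iterations. If $\alpha\ge f^*+\varepsilon$, then with probability at least $1-e^{-\Lambda}$ its output satisfies $f(y)\le\alpha+5\varepsilon$.
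\end{proposition}

\begin{theorem}\label{thm:upper}
Let $1\le m\le n$ and $0<\varepsilon\le GR/2$. There is an $m$-subspace method that makes at most
\[
 \left(\frac{n^2}{m^2}+\frac{n^{7/4}}{m^{3/2}}\right)\left(C\log\frac{nGR}{\varepsilon}\right)^{C}
\]
queries and, for every $f$ satisfying Assumption~\ref{asp}, returns $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$.
\end{theorem}

\subsection{Lower Bound and Optimality}
As in \cite{Dorn}, algorithms in this subsection have measurable decision rules and a fixed query budget.

\begin{theorem}\label{thm:lower}
Let $n\ge6$ and $\varepsilon\le GR/(5n^2)$. Suppose that an $m$-subspace method makes $T$ queries and reaches accuracy $\varepsilon$ with probability at least $2/3$ on every quadratic satisfying Assumption~\ref{asp}. Then
\[
 T\ge\frac{n^2}{2048(m+1)(m+2)} .
\]
If the method uses only $g_k(0)$ and $\nabla g_k(0)$, then $T\ge n^2/(4096(2m+1))$.
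\end{theorem}

\begin{cor}\label{cor:tight}
Let $n\ge6$, $m\le\sqrt n$ and $\varepsilon\le GR/(5n^2)$. The optimal number of queries under Assumption~\ref{asp} is $(n/m)^2$, up to a factor polylogarithmic in $nGR/\varepsilon$. The same holds for $L$-smooth convex functions with a minimizer in $\Ball(R)$, with $G=5LR$.
\end{cor}

\section{Conclusion}
For $m\le\sqrt n$, and up to logarithmic factors, a general convex function needs no more $m$-dimensional subproblems at high accuracy than a quadratic does. Neither nonsmoothness nor ill conditioning prevents a subspace method from gaining the full factor $m^2$ over one-dimensional subproblems.

\paragraph{Limitation and future work}
Algorithm~\ref{alg} uses infinitely many points of each subproblem and integrates over convex bodies. It is not a practical method, and we report no experiments. We do not give an implementation with polynomial work per subproblem, and we have not optimized the logarithmic factors. For $m>\sqrt n$, our upper and lower bounds differ by a factor $\sqrt m/n^{1/4}$. We also do not know whether the rate $(n/m)^2$ can be reached using only derivatives of $g_k$ at a single point, as subspace Newton methods do.

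\appendix
\section{Proofs}\label{app}

We use two standard facts about log-concave measures \cite{LV}. A halfspace that contains the mean has measure at least $1/e$ (Gr\"unbaum's inequality). The fourth moment of a linear functional is at most $C$ times the square of its second moment.

We also use the following consequences of the Cauchy--Schwarz inequality and of Gaussian concentration. For $\beta\in\R^n$, measurable $S$ and $v\ge0$,
\begin{equation}\label{shift}
 \P(\xi+\beta\in S)\le e^{|\beta|^2/2}\,\gamma(S)^{1/2},\qquad
 \P(|\xi|>\sqrt n+v)\le e^{-v^2/2}.
\end{equation}

\subsection{Proofs for the Random Cuts}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Put $\tau=1/(2p)$, $\delta=1/(4s)$, $J=2ps$ and $\sigma_j=(1-\tau)^{j/2}$. Define $p_j(v)=\P(v+\sigma_j\xi\in S)$. We build points $v_0=0,v_1,\dots,v_J$ in the range of $Q$ such that
\begin{equation}\label{inv}
 p_j(v_j)\ge(1-\delta)^je^{-p}\ge e^{-2p}.
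\end{equation}
The second inequality holds because $(1-\delta)^J\ge e^{-2\delta J}=e^{-p}$.

We scan the columns of $Q$ one at a time. Suppose that $v_j$ has been constructed, and let $g$ be the next column. Consider
\[
 T=\frac{p_{j+1}(v_j+\sqrt\tau\,\sigma_jg)}{p_j(v_j)} .
\]
The numerator is the Ornstein--Uhlenbeck operator with correlation $\sqrt\tau$, applied to the function $u\mapsto 1_S(v_j+\sigma_ju)$ and evaluated at $g$. Hence $\E T=1$, conditionally on the earlier columns. By Gaussian hypercontractivity, the $L^2$ norm of the numerator is at most the $L^{1+\tau}$ norm of this indicator. This gives
\[
 \E T^2\le p_j(v_j)^{2/(1+\tau)-2}\le p_j(v_j)^{-2\tau}\le e^2 .
\]
By the Paley--Zygmund inequality, $T\ge1-\delta$ with conditional probability at least $\delta^2/e^2\ge1/(120s^2)$. In that case we accept $g$ and set $v_{j+1}=v_j+\sqrt\tau\,\sigma_jg$, which preserves \eqref{inv}. Otherwise we discard $g$.

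Until $J$ columns are accepted, the number of acceptances dominates a binomial variable with mean $d/(120s^2)\ge8ps=4J$. By the Chernoff bound, $v_J$ is reached with probability at least $1-e^{-ps}$.

Finally, $p_J(v_J)\ge e^{-2p}>\P(|\xi|>\sqrt n+3\sqrt p)$. So $S$ contains a point within distance $\sigma_J(\sqrt n+3\sqrt p)$ of $v_J$. Since $\sigma_J\le e^{-s/2}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Fix $z\in K\setminus\Safe$. Since $\ell_X(z)-\alpha\le f(z)-f^*\le3$, we have $\P(\ell_X(z)>\alpha+\varepsilon)\ge e^{-q}/3$. By \eqref{basic} and \eqref{shift}, $\P(|B\xi|>1)\le e^{-9n/2}\le e^{-q}/12$. Hence the set
\[
 S_0=\{v:\ |Bv|\le1,\ f\text{ is differentiable at }x+Bv,\ \ell_{x+Bv}(z)>\alpha+\varepsilon\}
\]
satisfies $\gamma(S_0)\ge e^{-q}/4$.

The gradient of $f$ may be discontinuous, so it is not enough to pass close to $S_0$. We first move $S_0$ slightly towards $z$. Let $h=e^{-2\Lambda}$ and
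\[
 \beta=\frac{h}{1-h}B^{-1}(z-x),\qquad S=(1-h)(S_0+\beta).
\]
By \eqref{basic}, $|\beta|\le1$. Contracting a set by the factor $1-h$ multiplies its Gaussian measure by at least $(1-h)^n\ge1/2$. With \eqref{shift}, this gives
\[
 \gamma(S)\ge\tfrac12e^{-1}\gamma(S_0)^2\ge e^{-3q}.
\]

Apply Lemma~\ref{lem:hit} with $p=3q$ and $s=8\Lambda$. This is allowed because $d=q\Lambda^4\ge960ps^3$. With probability at least $1-e^{-3q}$, the range of $Q$ is at distance less than $\eta:=e^{-3\Lambda}$ from $S$. Since $\|B\|\le1$, there are then $x'\in\mathcal X$ and $x_0\in x+BS_0\subset\Ball(3)$ such that
\[
 |x'-x_h|\le\eta,\qquad\text{where }x_h=(1-h)x_0+hz .
\]
Both $f$ and $\ell_{x'}$ are $1$-Lipschitz, and they agree at $x'$. Therefore
\begin{align*}
 (1-h)f(x_0)+h\ell_{x'}(z)&\ge\ell_{x'}(x_h)\ge f(x_h)-2\eta\\
 &\ge\ell_{x_0}(x_h)-2\eta=(1-h)f(x_0)+h\ell_{x_0}(z)-2\eta .
\end{align*}
Thus $\ell_{x'}(z)>\alpha+\varepsilon-2e^{-\Lambda}\ge\alpha$, and $z\notin K_+$.
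\end{proof}

\subsection{Proofs for the Center}
In this subsection we use the coordinates $z\mapsto A^{-1}z/r$, in which $\|\cdot\|_A$ is the Euclidean norm. The change of coordinates shifts $V_K$ and $\Phi(K)$ by constants that do not depend on $K$. Let $F_a(\mu)$ denote the expression minimized in \eqref{V}.

\begin{lem}\label{lem:V}
Let $K$ be a convex body, $V=V_K$ and $\pi=\pi_K$.
\begin{enumerate}
\item[(a)] The minimizer $\mu_a$ has density proportional to $e^{H\ip{a-b_a}{z}}$ on $K$. For every density $\mu$ on $K$,
\begin{equation}\label{pyth}
 F_a(\mu)-F_a(\mu_a)=\frac1H\KL(\mu\,\|\,\mu_a)+\frac12|\bar\mu-b_a|^2 .
\end{equation}
\item[(b)] The function $V$ is smooth, $\nabla V(a)=a-b_a$, and $0\preceq\nabla^2V\preceq I$.
\item[(c)] Let $a\sim\pi$. Then $\E\nabla V(a)=0$, so the mean of $\pi$ lies in $K$. Moreover $\E\ip u{\nabla V(a)}^2\le|u|^2$ for all $u$, and $\E\varphi(\nabla V(a))\le\E\varphi(\xi)$ for every Lipschitz convex $\varphi$.
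\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\psi(\theta)=\log\int_Ke^{\ip\theta z}dz$. Let $\theta_a$ minimize the strongly convex function $\psi(\theta)-\ip\theta a+|\theta|^2/(2H)$. Let $\mu_a$ be the density proportional to $e^{\ip{\theta_a}z}$ on $K$, and let $b_a=\nabla\psi(\theta_a)$ be its mean. Stationarity gives $\theta_a=H(a-b_a)$. For any density $\mu$ on $K$,
\begin{align*}
 \Ent(\mu_a)-\Ent(\mu)&=\KL(\mu\,\|\,\mu_a)+H\ip{a-b_a}{\bar\mu-b_a},\\
 \tfrac12|a-\bar\mu|^2-\tfrac12|a-b_a|^2&=\tfrac12|\bar\mu-b_a|^2-\ip{a-b_a}{\bar\mu-b_a}.
\end{align*}
Dividing the first identity by $H$ and adding the second gives \eqref{pyth}. In particular, $\mu_a$ is the unique minimizer.

(b) Since $\Ent(\mu_a)=\psi(\theta_a)-\ip{\theta_a}{b_a}$, we have
\[
 HV(a)=\max_\theta\Big\{\ip\theta a-\psi(\theta)-\frac{|\theta|^2}{2H}\Big\}.
\]
Hence $V$ is smooth, $\nabla V(a)=\theta_a/H$, and $\nabla^2V(a)=(I+H\Cov(\mu_a))^{-1}$.

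(c) We have $V(a)\ge\dist(a,K)^2/2-H^{-1}\log\vol K$, so $\pi$ has Gaussian tails and we may integrate by parts. This gives $\E\nabla V(a)=0$, whence $\E a=\E b_a\in K$. It also gives $\E\ip u{\nabla V(a)}^2=\E\,u^\top\nabla^2V(a)u\le|u|^2$.

For the last claim we may assume, after mollification, that $\varphi$ is smooth with bounded Hessian. Let $Z_s=\sqrt s\,\nabla V(a)+\sqrt{1-s}\,\xi$, with $\xi$ independent of $a$. Integrating by parts in $a$ and in $\xi$, we obtain for $0<s<1$
\[
 \frac{d}{ds}\E\varphi(Z_s)=\frac12\,\E\tr\big[\nabla^2\varphi(Z_s)\,(\nabla^2V(a)-I)\big]\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
In the present coordinates, $w_0=w(K)$. Put $\Delta=V_{K_+}-V_K$. By \eqref{pyth},
\begin{equation}\label{Delta}
 \Delta(a)=\frac1H\KL(\mu_a^+\,\|\,\mu_a)+\frac12|b_a^+-b_a|^2\ge0 .
\end{equation}
Hence $\Phi(K_+)\le\Phi(K)$. The lower bound on $V_K$ used above and Lemma~\ref{lem:known}(c) give
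\[
 \Phi(K)\le\tfrac n2\log(2\pi)+H^{-1}\log\vol K+w_0 .
\]
Taking the uniform density on $K_+$ in \eqref{V} gives $\Phi(K_+)\ge\frac n2\log(2\pi)+H^{-1}\log\vol K_+$. This proves the first claim.

Now assume the two extra hypotheses, and write $\pi=\pi_K$ and $\pi_+=\pi_{K_+}$. Then $\E_\pi e^{-\Delta}\ge e^{-0.01}$. It follows that
\[
 \pi(\Delta>1)\le\frac{0.01}{1-e^{-1}}\le0.016 .
\]
It also follows that $\pi_+\le e^{0.01}\pi$, so the total variation distance between $\pi$ and $\pi_+$ is at most $0.011$.

Let $o(a)$ be the logarithm of the density ratio in \eqref{omega1}. By Lemma~\ref{lem:V}(a,b),
\[
 o(a)=H\max_{z,z'\in K_+}\ip{\nabla V_{K_+}(a)}{z-z'} .
\]
Lemma~\ref{lem:V}(c), applied to $K_+$, gives $\E_{\pi_+}o\le2Hw(K_+)\le n/50$. Thus $\pi(o>n)\le0.031$. So the set $\mathcal G=\{\Delta\le1,\ o\le n\}$ satisfies $\pi(\mathcal G)\ge0.95$. By \eqref{Delta}, every $a\in\mathcal G$ satisfies \eqref{omega1} and $|b_a^+-b_a|\le\sqrt2$.

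Let $\mathcal M$ be the set of points $\int b_a^+\,\omega(da)$, where $\omega$ ranges over probability measures with $\omega\le10\pi$ and $\omega(\mathcal G)=1$. This set is convex. Fix a unit vector $u$ and consider
\[
 \mathcal G_u=\{a\in\mathcal G:\ \ip u{a-c}\le0,\ |\ip u{a-b_a}|\le5\}.
\]
The measure $\pi$ is log-concave with mean $c$. By the inequalities of Gr\"unbaum and Chebyshev and by Lemma~\ref{lem:V}(c),
\[
 \pi(\mathcal G_u)\ge e^{-1}-0.04-0.05>0.1 .
\]
On $\mathcal G_u$ we have $\ip u{b_a^+-c}\le5+\sqrt2<7$. Conditioning $\pi$ on $\mathcal G_u$ therefore gives a point $b\in\mathcal M$ with $\ip u{b-c}<7$. This holds for every unit vector $u$, so the separation theorem gives $\dist(c,\mathcal M)\le7$. Hence some admissible $\omega$ satisfies \eqref{omega2}.
\end{proof}

\subsection{Proofs for the Metric Update}
We return to the original coordinates. The map $T\mapsto w(TK)$ is subadditive and positively homogeneous. By the Sudakov--Fernique inequality, $w(T'TK)\le\|T'\|\,w(TK)$.

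\begin{proof}[Proof of Lemma~\ref{lem:width}]
Fix $a$ satisfying \eqref{omega1}. The affine map $z\mapsto\Sigma_a^{-1/2}B^{-1}(z-b_a^+)$ sends $\mu_a^+$ to an isotropic log-concave density $\nu$ on a convex body $K'$. This density varies by a factor of at most $e^n$ on $K'$.

Given $u$, let $z_0\in K'$ maximize $|\ip uz|$, and let $M$ be the maximum. On the set $\frac34z_0+\frac14K'\subset K'$ we have $|\ip uz|\ge M/2$. This set has $\nu$-measure at least $(4e)^{-n}$. Hence $(\int|\ip uz|^nd\nu)^{1/n}\ge M/(8e)$, that is, $K'\subset8eZ_n$. Lemma~\ref{lem:known}(b) gives
\[
 w(\Sigma_a^{-1/2}B^{-1}K_+)=w(K')\le n\Lambda^2 .
\]

For $s>0$ we have $s\max\{1-s,0\}\le1$. Therefore $\|(I-D_a)\Sigma_a^{1/2}\|\le\Lambda^2/\rho$, and
\[
 w((I-D_a)B^{-1}K_+)\le n\Lambda^4/\rho .
\]
Averaging over $\omega$ gives the same bound for $w(UB^{-1}K_+)$. Finally,
\[
 B_+^{-1}=B^{-1}+t(I-tU)^{-1}UB^{-1},\qquad\|(I-tU)^{-1}\|\le2 .
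\]
Since $K_+\subset K$, the lemma follows.
\end{proof}

The descent lemma needs a Gaussian that lies inside the safe set.

\begin{lem}\label{lem:inside}
Let $\mu$ be a log-concave density with mean $b$ and covariance $\Sigma$. Let $\Safe$ be a closed convex set with $\mu(\Safe)\ge1-\Lambda^{-4}$. If $TT^\top\preceq\Lambda^{-4}\Sigma$, then $\P(b+T\zeta\notin\Safe)\le e^{-\Lambda}$.
\end{lem}

\begin{proof}
We may assume that $\mu$ is isotropic. Let $\nu$ be $\mu$ conditioned on $\Safe$, which is again log-concave. By Cauchy--Schwarz and the fourth moment bound, its mean $b_\nu$ and covariance satisfy
\[
 |b_\nu|\le2\Lambda^{-2},\qquad\Cov(\nu)\succeq(1-C\Lambda^{-2})I\succeq I/2 .
\]
The point $b_\nu$ is interior to $\Safe$. Let $N$ be the Minkowski functional of $\Safe-b_\nu$. Then $N(z-b_\nu)\le1$ for $\nu$-almost every $z$. Lemma~\ref{lem:known}(a) gives $\E N(\Cov(\nu)^{1/2}\xi)\le C\log n$.

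By Jensen's inequality, the expectation of a convex function of a centered Gaussian is monotone in the covariance. Hence
\[
 \E N(\xi)\le\Lambda/100,\qquad\E N(T\zeta)\le1/(100\Lambda).
\]
The gauge $N$ is a supremum of linear functionals $\ip v\cdot$. Each of them satisfies $|v|/\sqrt{2\pi}=\E\max\{\ip v\xi,0\}\le\E N(\xi)$. So $N$ is $(\Lambda/30)$-Lipschitz.

It follows that $N(T\zeta-b_\nu)$ has mean at most $1/2$ and is $1/(30\Lambda)$-Lipschitz in $\zeta$. By Gaussian concentration, it exceeds $1$ with probability at most $e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
\emph{Step 1: most of the measures $\mu_a^+$ live on the safe set.}
The objects $\pi_K$, $\mu_a$ and $\Safe$ do not depend on $Q$. By Lemma~\ref{lem:cut} and Fubini's theorem,
\[
 \E_Q\int\mu_a(K_+\setminus\Safe)\,\pi_K(da)\le e^{-3q}.
\]
With probability at least $1-e^{-q}$, the integral is at most $e^{-2q}$. Fix such a $Q$ and suppose that the step is serious.

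Call $a$ \emph{regular} if it satisfies \eqref{omega1} and $\mu_a(K_+\setminus\Safe)\le e^{-q}$. The remaining points have $\omega$-measure at most $10e^{-q}$. For any event $E$,
\[
 \KL(\mu_a^+\,\|\,\mu_a)\ge\mu_a^+(E)\log\frac1{\mu_a(E)}-\log2 .
\]
So every regular $a$ satisfies
\begin{equation}\label{mass}
 \mu_a^+(K_+\setminus\Safe)\le\frac{H+\log2}{q}\le\Lambda^{-4}.
\end{equation}

\emph{Step 2: reduction to a linear estimate.}
Let $Z_a=b_a^++BD_a\xi$ and $Z=\int Z_a\,\omega(da)$, with the same $\xi$ as in $Y$. By \eqref{update}, $Y_+=(1-t)Y+tZ$. Almost surely $f$ is differentiable at $Y_+$, and then
\[
 f(Y_+)=\ell_{Y_+}(Y_+)\le(1-t)f(Y)+t\int\ell_{Y_+}(Z_a)\,\omega(da).
\]
It remains to show that the last integral has expectation at most $\alpha+4\varepsilon$.

Let $\xi'$ be independent of $\xi$, and put
\[
 \zeta=\rho\,\xi+\sqrt{1-\rho^2}\,\xi',\qquad\tilde Z_a=b_a^++\rho^{-1}BD_a\zeta .
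\]
Then $\E[\tilde Z_a\mid\xi]=Z_a$. Since $\ell_{Y_+}$ is affine and determined by $\xi$,
\[
 \E\,\ell_{Y_+}(Z_a)=\E\,\ell_{Y_+}(\tilde Z_a).
\]
The point of this substitution is that $\tilde Z_a$ is only weakly correlated with $Y_+$.

By \eqref{U}, $\Cov(\tilde Z_a)\preceq\Lambda^{-4}\Cov(\mu_a^+)$. This has two consequences. First, for every $a$,
\begin{equation}\label{crude}
 \ell_{Y_+}(\tilde Z_a)\le f(\tilde Z_a)\le\alpha+|\tilde Z_a-x^*|,\qquad\E|\tilde Z_a-x^*|^2\le16 .
\end{equation}
Second, for regular $a$, \eqref{mass} and Lemma~\ref{lem:inside} give $\P(\tilde Z_a\notin\Safe)\le e^{-\Lambda}$.

\emph{Step 3: change of measure.}
Regard $\tilde Z_a$ as a function of $\zeta$, and let
\[
 \mathcal E=\{(v,\zeta):\ \tilde Z_a\in\Safe,\ \ \ell_{x+Bv}(\tilde Z_a)>\alpha+2\varepsilon\}.
\]
By \eqref{safe} and Markov's inequality, $(\gamma\otimes\gamma)(\mathcal E)\le e^{-q}/\varepsilon$. We have
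\[
 Y_+=x+B\big(\beta+(I-tU)\xi\big),\qquad\beta=tB^{-1}(b-c).
\]
By \eqref{basic} and \eqref{omega2}, $|\beta|\le32tr$, so $|\beta|^2\le q/8$.

Suppose first that $\xi$ and $\zeta$ were independent. Since $(1-t)I\preceq I-tU\preceq I$, the density of $(I-tU)\xi$ is at most $(1-t)^{-n}\le e^{2H}$ times that of $\xi$. With \eqref{shift}, applied in $\R^{2n}$, the probability that $(\beta+(I-tU)\xi,\,\zeta)\in\mathcal E$ would be at most
\[
 e^{2H+q/16}\,(e^{-q}/\varepsilon)^{1/2}\le e^{-q/4}.
\]
The true law of $(\xi,\zeta)$ has a density with respect to $\gamma\otimes\gamma$. The $L^2$ norm of this density is $(1-\rho^2)^{-n/2}\le e^{\rho^2n}=e^{q/16}$. By Cauchy--Schwarz, the true probability is at most $e^{q/16}e^{-q/8}=e^{-q/16}$.

\emph{Step 4: conclusion.}
For regular $a$, Steps 2 and 3 give
\[
 \P\big(\ell_{Y_+}(\tilde Z_a)>\alpha+2\varepsilon\big)\le e^{-\Lambda}+e^{-q/16}.
\]
By \eqref{crude} and Cauchy--Schwarz,
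\[
 \E\,\ell_{Y_+}(Z_a)\le\alpha+2\varepsilon+4\,(e^{-\Lambda}+e^{-q/16})^{1/2}\le\alpha+3\varepsilon .
\]
For all other $a$, \eqref{crude} bounds this expectation by $\alpha+4$. Integrating against $\omega$ gives at most $\alpha+3\varepsilon+40e^{-q}\le\alpha+4\varepsilon$.
\end{proof}

\subsection{Proofs of the Complexity Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
We show by induction that
\[
 w(B^{-1}K)\le W:=3n\Lambda^5/\rho
\]
throughout the run. Initially the width is at most $8n$. Null steps do not increase it. There are at most $\Lambda/t$ serious steps, so by Lemma~\ref{lem:width} they add at most $2n\Lambda^5/\rho$ in total.

Since $K$ only shrinks, $w(A^{-1}K)\le W$ during each epoch. By \eqref{param},
\[
 \frac{HW}{r}=\frac{1200\,H^2\sqrt n\,\Lambda^5}{q}\le\frac{1200\,n}{\Lambda^5}\le\frac n{100}.
\]
Thus Lemma~\ref{lem:center} provides $\omega$ in every serious step. This closes the induction and shows that the algorithm is well defined.

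As long as the algorithm runs, $\vol\Ball(\varepsilon)\le\vol K\le\vol\Ball(2)$. Apply the first part of Lemma~\ref{lem:center} to the first body of an epoch and any later one. The total decrease of $\Phi$ within the epoch is at most
\[
 \frac nH\log\frac2\varepsilon+\frac n{100H}\le\frac{n\Lambda}H .
\]
So an epoch has at most $100n\Lambda/H$ null steps, and it has at most $n/H$ serious steps. The total number of iterations is at most $n\Lambda^3/H$.

Now let $\alpha\ge f^*+\varepsilon$. On the ball of radius $\varepsilon$ about $x^*$ we have $f\le\alpha$, so no cut removes any of its points. The algorithm therefore performs all $\Lambda\lfloor1/t\rfloor\ge\Lambda/(2t)$ serious steps. By a union bound, the conclusion of Lemma~\ref{lem:descent} holds in every iteration with probability at least $1-n\Lambda^3e^{-q}\ge1-e^{-\Lambda}$. Initially $\E f(Y)\le f^*+2\le\alpha+2$. Hence, by Jensen's inequality, the output satisfies
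\[
 f(y)\le\E f(Y)\le\alpha+4\varepsilon+2e^{-\Lambda/2}\le\alpha+5\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rescale so that $G=R=1$. It suffices to reach accuracy $20\varepsilon$, since we can then replace $\varepsilon$ by $\varepsilon/20$.

Suppose first that $m<\Lambda^{10}$. The randomized method of \cite{LSV} minimizes a Lipschitz convex function over a ball to accuracy $\varepsilon$ with $n^2\Lambda^{O(1)}$ function values. Each value costs one query, and $n^2\le\Lambda^{20}n^2/m^2$. So the claim holds in this case.

Now let $m\ge\Lambda^{10}$. We maintain a number $\underline f\le f^*$ and a point $\hat x$ with known value $\overline f=f(\hat x)$. Initially $\hat x=0$ and $\underline f=f(0)-1$. While $\overline f-\underline f>20\varepsilon$, we run Algorithm~\ref{alg} with $\alpha=(\underline f+\overline f)/2$ and query the value $f(y)$ of its output.
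\begin{itemize}
\item If $f(y)\le\alpha+5\varepsilon$, we set $\hat x=y$ and $\overline f=f(y)$.
\item Otherwise we set $\underline f=\alpha-\varepsilon$. By Proposition~\ref{prop:level}, this violates $\underline f\le f^*$ with probability at most $e^{-\Lambda}$.
\end{itemize}
Each run multiplies $\overline f-\underline f$ by at most $3/4$, so there are at most $\Lambda$ runs. At the end, $f(\hat x)-f^*\le20\varepsilon$ with probability at least $1-\Lambda e^{-\Lambda}\ge2/3$.

An iteration makes at most $3n/m$ queries, and \eqref{param} gives $H\ge\min\{m,\,n^{1/4}m^{1/2}\}/(3\Lambda^9)$. The total number of queries is therefore at most
\[
 C\Lambda\cdot\frac{n\Lambda^3}{H}\cdot\frac nm\le C\Lambda^{13}\left(\frac{n^2}{m^2}+\frac{n^{7/4}}{m^{3/2}}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use \cite[Theorem 2.1]{Dorn}, which states the following. Let $0<\varepsilon\le LR^2/32$. Suppose that a randomized algorithm using exact function values reaches accuracy $\varepsilon$, with probability at least $2/3$, on every $L$-smooth convex quadratic with a minimizer in $\Ball(R)$. Then it uses at least
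\[
 \frac n{4096}\min\big\{n,\sqrt{LR^2/\varepsilon}\big\}
\]
values.

Take $L=G/(5R)$, so that these quadratics satisfy Assumption~\ref{asp}. Our hypotheses give $\varepsilon\le LR^2/n^2\le LR^2/32$, so $n^2/4096$ values are needed.

For quadratic $f$, the function $g_k$ is determined by $(m+1)(m+2)/2$ of its values. The pair $(g_k(0),\nabla g_k(0))$ is determined by $2m+1$ values, because central differences are exact. Simulating each query by these values proves both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
If $m\le\sqrt n$, then $n^{7/4}/m^{3/2}\le n^2/m^2$. The claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. It also holds for the smooth class, since the quadratics used in the lower bound are $L$-smooth.
\end{proof}

\end{document}
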